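# LAVERNA: A Graph Neural Network on Which Skip-Broadcast Training Fails for Every Fixed Variation-Gap Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed training of graph neural networks (GNNs) can save communication by reusing cached embeddings. SANCUS skips a broadcast while the cache is within a threshold $\epsilon$ of the current embedding. We show that no positive threshold is safe in the worst case, when workers use their own rows fresh and gradients are not clipped. We construct LAVERNA, one smooth four-layer GNN with an output bias, trained on two workers with the squared hinge loss. Exact training converges with 99% training accuracy. For every $\epsilon>0$ and every learning rate $\eta\le 1/4$, skip-broadcast training reports a loss that tends to zero, while its weights end with 1% accuracy. For $\epsilon\le 1/50$, only $\Theta(1/(\eta\epsilon))$ epochs escape this failure. Nonincreasing thresholds that are not summable also fail. Moreover, for every $\zeta>0$, a variant of the instance limits any rule with $n$ broadcasts to $O(n^{1+\zeta}/\eta)$ useful epochs. A bias-free ReLU network shows the same collapse for all but countably many thresholds, at sufficiently small learning rates.

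## 1 INTRODUCTION

GNNs [2] compute the representation of a node from those of its neighbors. When a graph is split among workers, embeddings must cross the network in every layer of every epoch. SANCUS, by Peng et al. [1], reduces this traffic with a local test: a worker broadcasts its block of embeddings only when the block has moved by more than $\epsilon$ since its last broadcast. Their Theorem 1 states that, for a fixed $\epsilon$, the average squared gradient norm over $T$ epochs is $O(1/\sqrt T)$.

One might expect at least a weaker guarantee, namely that a small threshold causes a small error. Existing bounds point this way, since they make the gradient error proportional to the staleness [1, 7]. Their constants, however, depend on the size of the weights, and the weights are produced by the stale run itself.

In this paper, we show that this dependence rules out any guarantee that improves as $\epsilon\to0$ and holds for all time. **Firstly**, the difference between a fresh embedding and a cached one can carry information about the labels. **Secondly**, gradient descent learns to amplify this difference, although the cache keeps passing its test. **Thirdly**, the other parameters adapt to the amplified signal, so the model is wrong once the cache is removed.

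Our contributions, all for the training model of Section 2.1, are as follows.

**(1) One Instance for All Thresholds.** On a fixed smooth network with an output bias, every constant threshold takes the accuracy from 99% to 1%, for every $\eta\le1/4$. A nonincreasing, nonsummable schedule fails in almost all epochs along a sequence of horizons (Theorem 2).

**(2) Communication Lower Bound.** On variants of this network, $n$ broadcasts yield only $O(n^{1+\zeta}/\eta)$ useful epochs, however they are timed (Theorem 1).

**(3) Tightness.** The exponent $1+\zeta$ cannot go below $1$. The time scale $1/(\eta\epsilon)$ and the summability condition are optimal among smooth semialgebraic or analytic networks whose exact run converges to a local minimizer, for small $\eta$ and small thresholds (Section 4.3).

**(4) A Standard Architecture.** A bias-free ReLU network collapses even though exact training reaches the globally minimal loss. This requires that $1/(10\epsilon)$ is not an integer and that $\eta$ is small in terms of $\epsilon$ (Theorem 3).

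## 2 PRELIMINARIES

This section fixes the algorithm and the notion of failure. Table 1 collects the notation.

### 2.1 Skip-Broadcast Training

Let $\hat{\mathbf A}$ be the symmetrically normalized adjacency matrix with self-loops, and let $\mathbf H^{(0)}$ hold the node features. Worker $i$ owns a block of rows $\mathbf H_i$ and caches the last broadcast $\tilde{\mathbf H}_j$ of every other block. Let $\sigma$ be the activation.

- **Forward Propagation.** For $\ell=1,\dots,L$,

$$\mathbf T_i^{(\ell-1)}=\hat{\mathbf A}_{ii}\mathbf H_i^{(\ell-1)}+\sum_{j\ne i}\hat{\mathbf A}_{ij}\tilde{\mathbf H}_j^{(\ell-1)},\qquad \mathbf Z^{(\ell)}=\mathbf T^{(\ell-1)}\mathbf W^{(\ell-1)},$$

and $\mathbf H^{(\ell)}=\sigma(\mathbf Z^{(\ell)})$ for $\ell<L$. The scores are $\mathbf Z^{(L)}$, plus a trainable bias if the network has one.

- **Backpropagation.** Let $\delta^{(L)}$ be the gradient of the loss at the computed scores. Then

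$$\delta^{(\ell-1)}=\big(\hat{\mathbf A}\delta^{(\ell)}\mathbf W^{(\ell-1)\top}\big)\odot\sigma'(\mathbf Z^{(\ell-1)}).$$

After the pass, $\mathbf W^{(\ell-1)}$ decreases by $\eta\,\mathbf T^{(\ell-1)\top}\delta^{(\ell)}$, and the bias takes its gradient step.

All blocks are broadcast in epoch $0$. *Exact training* broadcasts all blocks in every epoch.

Two conventions should be noted. A worker uses its own rows fresh. This follows the description of the cache in Sections 3.2–3.4 of [1], although their Algorithm 1 does not treat $j=i$ separately. We also omit gradient clipping, as the analysis in [1] does.

**Definition 1 (Variation-Gap Rule; see [1, Algorithm 4]).** *Given positive thresholds $(\epsilon_t)$, a block is broadcast in epoch $t\ge1$, before it is aggregated, if and only if one of its entries differs from the cached copy by more than $\epsilon_t$.*

SANCUS uses a constant threshold $\epsilon_t=\epsilon$.

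### 2.2 Problem Definition

Our instances have labels $y\in\{\pm1\}$ and predict the sign of the score $z$. Their loss is the mean of $\frac12(1-yz)_+^2$ over the labeled nodes. The *reported loss* uses the scores computed during training. The *true loss* $\mathcal L(\mathbf W)$ and the *accuracy* use the same weights with no cache.

**Definition 2 (Useful Epoch).** *Epoch $t$ is* lost *if its weights $\mathbf W_t$ have training accuracy at most 1%, $\mathcal L(\mathbf W_t)>1$, and $\|\nabla\mathcal L(\mathbf W_t)\|>1$. Otherwise it is* useful*. Let $U(T)$ be the number of useful epochs $t<T$.*

The problem is to bound $U(T)$ on an instance where exact training succeeds.

**Table 1: Notation for Sections 3 and 4.**

| Notation | Description |
|---|---|
| $a$, $d=3-a$ | First-layer weight and its distance from 3 |
| $b$, $\Gamma$ | Common value of the upper weights and their total gain |
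| $c$ | Output bias |
| $e_t$ | Error of the relevant cache entry |
| $R_t$, $w_t=\eta R_t$ | Residual of the positive nodes and its scaled value |
| $\theta_t=\sum_{s<t}w_s$ | Accumulated residual |

## 3 THE LAVERNA CONSTRUCTION

### 3.1 Overview

The instance is named after the Roman goddess of cheats. Each positive node sees two first-layer embeddings that almost cancel, one local and one remote. The cache error spoils the cancellation, always in the direction of the label. Three upper layers amplify this error until it fits the positive nodes unaided. The bias then fits the only negative node.

The first-layer weight converges slowly. This ensures that no timing of a small number of broadcasts can make the error negligible.

### 3.2 Graph and Network

**Graph.** Take 99 copies of the following tree, and one isolated node.

```
x+ --- s+ --- v2 --- s- --- x-
              |
              v3 --- v4
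```

Node $x_\pm$ has feature $\pm\sqrt6$, and all other features are zero. Each $v_4$ has label $+1$, and the isolated node has label $-1$. No other node is labeled. Worker 2 owns the nodes $s_-$, and worker 1 owns the rest.

**Network.** There are four layers of width one and an output bias $c$. The first-layer weight starts at $a_0=2$, the other three weights start at $6$, and $c_0=1/2$.

**Activation.** Fix an integer $m\ge10$, and put $\kappa=1/(12\sqrt6)$ and $\lambda=1/(216\kappa m^2)$. Let $\Phi\ge0$ be a $C^2$ piecewise polynomial that vanishes outside $[1,3]$, has $|\Phi'|\le1/2$, and satisfies

$$\Phi(a)=\lambda(3-a)^m\qquad(2\le a\le3).$$

For example, multiply this polynomial by a $C^2$ piecewise polynomial cutoff that rises from $0$ to $1$ on $[2-1/m,2]$ with slope at most $2m$. Set

$$\sigma(z)=z-\Phi(-z).$$

Then $\sigma$ is increasing, $\sigma$ and $\sigma'$ are Lipschitz, and $\sigma(z)=z$ for $z\ge-1$.

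We call this instance LAVERNA($m$), and simply LAVERNA when $m=10$. It depends on neither the learning rate nor the broadcast rule.

### 3.3 Training Dynamics

A layer-$\ell$ embedding, cached or fresh, vanishes at distance greater than $\ell$ from both $x_+$ and $x_-$. Within a tree, $\delta^{(\ell)}$ vanishes at distance greater than $4-\ell$ from $v_4$. Since $v_4$ is at distance 4 from $x_\pm$, only the two shortest paths affect the labeled scores and the updates. In particular, the only stale entry that matters is the first-layer embedding of $s_-$.

From now on, a *broadcast* means a broadcast of worker 2's first-layer block. If the latest one occurred in epoch $\tau\le t$, the cache error is

$$e_t=\sigma(-a_\tau)-\sigma(-a_t).$$

The two embeddings that reach $v_2$ sum to $\sigma(a_t)+\sigma(-a_\tau)=e_t-\Phi(a_t)$. The entries of $\hat{\mathbf A}$ along either path are $1/\sqrt6$, $1/\sqrt{12}$, $1/\sqrt{12}$ and $1/\sqrt6$. While the upper layers operate in the linear part of $\sigma$, their weights receive equal updates and share a value $b_t$. Define

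$$d_t=3-a_t,\qquad \Gamma_t=\kappa b_t^3,\qquad M_t=(b_t/6)^3d_t^{\,m-2}.$$

Then $\Gamma_t\Phi(a_t)=M_td_t^2/m^2$ and $\Gamma_t\big(\sigma'(a_t)-\sigma'(-a_t)\big)=M_td_t/m$.

The negative node has score $c_t$, and each positive node has score $c_t+G_t$, where

$$G_t=\Gamma_te_t-M_td_t^2/m^2. \tag{1}$$

With $R_t=0.99(1-c_t-G_t)_+$ and $w_t=\eta R_t$, the updates are

$$d_{t+1}=d_t\Big(1-\frac{w_tM_t}{m}\Big),\qquad b_{t+1}=b_t\Big(1+\frac{w_tG_t}{b_t^2}\Big), \tag{2}$$

$$c_{t+1}=c_t+w_t-0.01\,\eta\,(1+c_t). \tag{3}$$

These formulas require that $0<d_t\le1$, that $c_t\ge-1$, and that the upper pre-activations $\sqrt{72}\,G_t/b_t^2$ and $\sqrt6\,G_t/b_t$ exceed $-1$. Lemma 1 verifies these conditions. Setting $e_t=0$ in (1) gives the scores with no cache.

## 4 THEORETICAL RESULTS

Section 4.1 bounds what any broadcast rule can achieve. Section 4.2 treats the variation-gap rule, and Section 4.3 shows that the bounds are tight. All statements about LAVERNA($m$) assume $0<\eta\le1/4$.

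### 4.1 Communication Cost Analysis

#### 4.1.1 Proof Roadmap

Everything in this subsection holds for an arbitrary set of broadcast epochs.

- **Lemma 1** keeps the run in the region where (1)–(3) apply.
- **Lemma 2** shows that the network can absorb only a bounded amount of residual-weighted staleness.
- **Lemma 3** shows that the first layer keeps producing staleness.
- **Lemma 4** bounds the useful epochs by the accumulated residual.
- **Theorem 1** combines these facts.

#### 4.1.2 Details

**Lemma 1.** *The sequence $d_t$ is nonincreasing, and for all $t$,*

$$0<d_t\le1,\qquad 0<M_t\le1,\qquad b_t\ge5,\qquad -1\le c_t\le0.99. \tag{4}$$

*Moreover, $G_t\ge-0.01$, $0\le w_t\le2\eta\le1/2$, $w_tG_t\le2w_t$, and $b_t\ge0.99\,b_s$ for $s\le t$. If $\tau\le t$ is the latest broadcast epoch, then*

$$\tfrac12(d_\tau-d_t)\le e_t\le d_\tau-d_t. \tag{5}$$

PROOF. The bounds (4) hold at $t=0$. Assume them, and the monotonicity of $d$, up to epoch $t$.

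Since $1/2\le\sigma'\le1$ on $[-3,-2]$, we have (5). Hence $G_t\ge-1/m^2\ge-0.01$, both upper pre-activations exceed $-1$, and (1)–(3) apply. Next, $R_t\le0.99\cdot2.01\le2$. If $w_t>0$, then $G_t<1-c_t\le2$. By (2), $0<d_{t+1}\le d_t$ and $b_{t+1}>0$.

For the upper weights,

$$b_{t+1}^2\ge b_t^2+2w_tG_t\ge b_t^2-\frac{2d_t}{m}(d_t-d_{t+1}).$$

Summing gives $b_{t+1}^2\ge b_s^2-1/5$ for every $s\le t$. Thus $b_{t+1}\ge5$ and $b_{t+1}\ge0.99\,b_s$.

For $M$, equation (2) gives

$$\frac{M_{t+1}}{M_t}=\Big(1+\frac{w_tG_t}{b_t^2}\Big)^3\Big(1-\frac{w_tM_t}{m}\Big)^{m-2}\le\exp\big(w_t(0.24-0.8M_t)\big). \tag{6}$$

If $M_t\ge0.3$, then $M_{t+1}\le M_t$. Otherwise $M_{t+1}\le0.3\exp(0.12)<1$.

Finally, for fixed $G_t$, the right side of (3) is nondecreasing in $c_t$. At $c_t=-1$ it is at least $-1$. At $c_t=0.99$ its increment is at most $\eta(0.99\cdot0.02-0.01\cdot1.99)<0$. This completes the induction. □

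The next lemma is the core of the argument. Three multiplied layers would reach infinite gain after a finite total push, so the total push must stay bounded.

**Lemma 2.** $\sum_{t\ge0}w_te_t\le10$.

PROOF. By (1) and (2),

$$\frac1{b_t}-\frac1{b_{t+1}}=\frac{b_t}{b_{t+1}}\Big(\kappa w_te_t-\frac{d_t(d_t-d_{t+1})}{m\,b_t^3}\Big). \tag{7}$$

Lemma 1 gives $1/2\le b_t/b_{t+1}\le2$ and $mb_t^3\ge1250$. The right side is therefore at least $\kappa w_te_t/2-(d_t-d_{t+1})/625$. Summing yields

$$\sum_t w_te_t\le\frac2\kappa\Big(\frac16+\frac1{625}\Big)<10.\qquad\square$$

Put $\theta_t=\sum_{s<t}w_s$ and $\nu_t=M_td_t/m$, so that $d_t-d_{t+1}=w_t\nu_t$. Let $\gamma=4/(m-2)\le1/2$.

**Lemma 3.** *For all $t$,*

$$b_t\le6+\theta_t,\qquad M_t\ge\frac1{1+2\theta_t},\qquad \nu_t\ge\frac1{m(1+2\theta_t)^{1+\gamma}}.$$

PROOF. The first bound follows from $b_{t+1}-b_t=w_tG_t/b_t\le w_t$.

Since $G_t\ge-M_t/m^2$, the equality in (6) gives

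$$\frac{M_{t+1}}{M_t}\ge1-w_tM_t\Big(\frac3{25m^2}+\frac{m-2}{m}\Big)\ge1-w_tM_t.$$

As $w_tM_t\le1/2$, we obtain $1/M_{t+1}\le1/M_t+2w_t$. Together with $M_0=1$, this proves the second bound.

Lastly, $d_t^{\,m-2}=M_t(6/b_t)^3\ge(1+2\theta_t)^{-4}$. Hence $d_t\ge(1+2\theta_t)^{-\gamma}$, and the third bound follows. □

**Lemma 4.** $\sum_{t<T}(1+c_t)\le100(\theta_T+2)/\eta$, *and* $U(T)\le200(\theta_T+2)/\eta$.

PROOF. Summing (3) gives

$$0.01\,\eta\sum_{t<T}(1+c_t)=\theta_T+c_0-c_T\le\theta_T+2.$$

Suppose that $c_t\le-1/2$. With no cache, every labeled node has score at most $-1/2$. The accuracy is then 1%, and $\mathcal L\ge0.99\cdot9/8>1$. Also $-\partial_c\mathcal L\ge0.99\cdot1.5-0.01\cdot0.5>1$, so the epoch is lost. Every useful epoch thus contributes more than $1/2$ to a sum of nonnegative terms. □

**Theorem 1.** *On LAVERNA($m$), any run with $n$ broadcasts in its first $T$ epochs satisfies*

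$$U(T)\le C_m\,n^{(m-2)/(m-6)}/\eta,$$

*where $C_m$ depends only on $m$.*

PROOF. Split the epochs $0,\dots,T-1$ into $n$ *windows*, each starting at a broadcast. For a window $I$, let $\Theta_I=\sum_{t\in I}w_t$. Let $\bar\nu=1/(m(1+2\theta_T)^{1+\gamma})$. By (5), Lemma 3 and $w_t\le1/2$,

$$\sum_{t\in I}w_te_t\ge\frac{\bar\nu}2\sum_{\substack{s,t\in I\\ s<t}}w_sw_t\ge\frac{\bar\nu}4\Big(\Theta_I^2-\frac{\Theta_I}2\Big).$$

Summing over the windows and applying Lemma 2 gives

$$\sum_I\Theta_I^2\le\frac{\theta_T}2+\frac{40}{\bar\nu}\le41m(1+2\theta_T)^{1+\gamma}. \tag{8}$$

By Cauchy–Schwarz, the left side is at least $\theta_T^2/n$. So either $\theta_T\le1$ or $\theta_T^{1-\gamma}\le214\,mn$. Since $1/(1-\gamma)=(m-2)/(m-6)$, Lemma 4 completes the proof. □

The exponent tends to $1$ as $m$ grows. The theorem holds run by run, so it covers randomized rules and rules that know the whole instance.

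### 4.2 Convergence Analysis

#### 4.2.1 Proof Roadmap

We now take $m=10$ and write $C$ for absolute constants.

- **Proposition 1** shows that exact training converges.
- **Lemma 5** charges the thresholds to the budget of Lemma 2.
- **Theorem 2** concludes that constant and nonsummable thresholds fail.

#### 4.2.2 Details

**Proposition 1.** *Exact training on LAVERNA converges to a local minimizer of $\mathcal L$ with loss $0.0198$ and accuracy 99%.*

PROOF. Here $e_t=0$, so $G_t\le0$, $R_t\ge0.0099$ and $\theta_t\to\infty$. By Lemma 3,

$$\sum_t w_tM_t\ge\sum_t\frac{\theta_{t+1}-\theta_t}{1+2\theta_t}=\infty.$$

Hence $d_t\to0$ and $G_t\to0$, while $b_t$ decreases to a limit of at least 5. Equation (3) becomes $c_{t+1}=c_t+\eta(0.98-c_t-0.99G_t)$, so $c_t\to0.98$.

Near the limit, the upper layers are linear with positive weights, and $\Phi\ge0$. The positive nodes therefore score at most $c$, and

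$$\mathcal L\ge0.495(1-c)_+^2+0.005(1+c)_+^2\ge0.0198.$$

Equality holds at the limit. □

Call a window $I$ *complete* if it is ended by a broadcast, and let $t(I)$ be the epoch of that broadcast. A complete window starting in epoch $\tau$ is *calm* if $b_t\le2b_\tau$ for all $t\in I$. Let $S(T)$ be the sum of $\Theta_I$ over calm windows with $t(I)\le T$.

**Lemma 5.** *Under the variation-gap rule:* ***(1)*** $\sum_{I\text{ calm}}\epsilon_{t(I)}\Theta_I\le201$; ***(2)*** $S(T)\ge\theta_T/2-C$ *for all $T$.*

PROOF. (1) Let $I$ be calm and start in epoch $\tau$. For $s\le t$ in $I$, Lemma 1 gives

$$\nu_t/\nu_s=(b_t/b_s)^3(d_t/d_s)^{m-1}\le(2/0.99)^3\le9.$$

Put $D_I=\sum_{t\in I}w_t\nu_t=d_\tau-d_{t(I)}$. The test fired in epoch $t(I)$, and $\sigma'\le1$ on $[-3,-2]$, so $D_I>\epsilon_{t(I)}$. Using (5),

$$\begin{aligned}D_I\Theta_I&=\sum_{t\in I}w_t^2\nu_t+\sum_{\substack{s,t\in I\\ s<t}}w_sw_t(\nu_s+\nu_t)\\&\le\frac{D_I}2+10\sum_{t\in I}w_t(d_\tau-d_t)\le\frac{D_I}2+20\sum_{t\in I}w_te_t.\end{aligned}$$

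Now sum over $I$, and use $\sum_ID_I\le1$ and Lemma 2.

(2) If a complete window starting in epoch $\tau$ is not calm, then Lemma 1 shows that every later value of $b$ is at least $1.98\,b_\tau$. Up to epoch $T$ we have $5\le b_t\le6+\theta_T$. There are therefore $O(\log(2+\theta_T))$ such windows, and at most one further window is cut off at $T$. By (8), each of these has $\Theta_I=O((1+\theta_T)^{3/4})$. Thus

$$\theta_T-S(T)=O\big((1+\theta_T)^{3/4}\log(2+\theta_T)\big),$$

which is at most $\theta_T/2+C$. □

**Theorem 2.** *Train LAVERNA with the variation-gap rule and any $0<\eta\le1/4$.*

***(1)*** *For every constant threshold $\epsilon>0$,*

$$\sup_TU(T)\le C(1+1/\epsilon)/\eta.$$

*The weights are bounded by $C(1+1/\epsilon)$ and converge. The reported loss tends to $0$. The limit has accuracy 1% and true loss at least $1.98$.*

***(2)*** *For every nonincreasing sequence of thresholds with $\sum_t\epsilon_t=\infty$,*

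$$\liminf_{T\to\infty}U(T)/T=0.$$

PROOF. (1) Lemma 5 gives $\theta_T\le402/\epsilon+2C$ for all $T$. Lemmas 3 and 4 then bound $b_t$ and $U(T)$.

The sequence $a_t$ is monotone and bounded. The increments of $b_t$ have absolute value at most $w_t$, so they are summable. By Lemma 4, $\sum_t(1+c_t)<\infty$, and hence $c_t\to-1$. Also $R_t\to0$, because $\sum_tw_t<\infty$.

The reported loss equals $R_t^2/1.98+0.005(1+c_t)^2$, which tends to $0$. With no cache, every labeled node scores at most $-1$ in the limit. This gives the stated accuracy and loss.

(2) Suppose that the lower limit is positive. By Lemma 4 and Lemma 5(2), there are $\xi>0$ and $C'$ such that $S(t)\ge\xi t-C'$ for all $t$. Summation by parts gives

$$\sum_{\substack{I\text{ calm}\\ t(I)\le T}}\epsilon_{t(I)}\Theta_I=\epsilon_TS(T)+\sum_{t=1}^{T-1}(\epsilon_t-\epsilon_{t+1})S(t)\ge\xi\sum_{t=1}^T\epsilon_t-C'\epsilon_1.$$

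The right side diverges, which contradicts Lemma 5(1). □

A fixed number $t_0$ of warm-up epochs with forced broadcasts does not change these conclusions, apart from the constants. Leaving their windows out of Lemma 5 lowers $S(T)$ by at most $t_0/2$.

**Consequence for the SANCUS Guarantee.** Fix $\epsilon$ and take $\eta=1/\sqrt T$, as Theorem 1 of [1] does for large $T$. All these runs stay in one compact set, where the loss has a Lipschitz gradient and the exact and stale gradients are bounded. Yet only $O(\sqrt T)$ epochs are useful, so

$$\frac1T\sum_{t<T}\|\nabla\mathcal L(\mathbf W_t)\|^2\ge1-o(1).$$

The proof in [1] drops the term $-\eta(1-\rho\eta)\langle\nabla\mathcal L,\Delta\rangle$, where $\rho$ is the smoothness constant and $\Delta$ is the gradient error. This term can be positive. Theorem 2 shows that, for networks with an output bias, adding an error floor that vanishes with $\epsilon$ cannot repair the bound. Section 5 gives the same conclusion with no bias.

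### 4.3 Tightness Analysis

We first match Theorems 1 and 2(1) on the instance itself.

**Proposition 2.** *On LAVERNA($m$):* ***(1)*** *a constant threshold $\epsilon\le1/50$ keeps 99% accuracy in all epochs $t\le1/(10\eta\epsilon)$;* ***(2)*** *broadcasting once every $k\le1/(10\eta)$ epochs keeps 99% accuracy forever.*

PROOF. Suppose that $e_t\le1/50$ for $t<T$ and that $\eta\sum_{t<T}e_t\le1/10$. By (7), $1/b_t-1/b_{t+1}\le\kappa w_te_t$. Thus $1/b_t\ge1/6-\kappa/5>1/7$ for $t\le T$. It follows that $\Gamma_t\le12$ and $G_t\le0.24$ for $t<T$.

At $c_t=1/2$ the increment in (3) is then positive. By the monotonicity used in Lemma 1, $c_t\ge1/2$ for $t\le T$. With no cache, all labeled nodes score at least $0.49$, so the accuracy is 99%.

In case (1), both suppositions follow from $e_t\le\epsilon$. In case (2), inequality (5) gives $e_t\le2k\eta/m\le1/50$ and $\sum_te_t\le k$. □

For $\epsilon\le1/50$, LAVERNA therefore has $\Theta(1/(\eta\epsilon))$ useful epochs. For $\eta\le1/10$, periodic broadcasting obtains $\Omega(n/\eta)$ useful epochs from $n$ broadcasts. On this instance the epoch-fixed rule of [1], with a short enough period, succeeds where every constant threshold fails.

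Next, we show that other well-behaved instances cannot fail on a shorter time scale. We use the Łojasiewicz inequality [11, Theorem 3.1]: if $f$ is $C^1$ and is semialgebraic or analytic near a critical point $\mathbf W^\star$, then

$$\|\nabla f\|\ge\mu\,|f-f(\mathbf W^\star)|^\alpha$$

near $\mathbf W^\star$, for some $\mu>0$ and $\alpha\in[1/2,1)$. The proof below adapts the classical trajectory-length argument [12] and is included only to establish tightness.

**Proposition 3.** *Consider any graph and partition. Suppose that the activation and the per-node loss have locally Lipschitz derivatives, and that both are semialgebraic or both are analytic. For every local minimizer $\mathbf W^\star$ and every $r>0$, there is $\beta>0$ with the following property.*

*If $\eta\le\beta$ and exact training converges to $\mathbf W^\star$, then for nonincreasing thresholds with sufficiently small $\epsilon_0$, the variation-gap run is within $r$ of the exact run in every epoch $T$ with $\eta\sum_{t<T}\epsilon_t\le\beta$.*

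PROOF. The update direction is a locally Lipschitz function of the weights and the cache errors. It equals $\nabla\mathcal L$ when those errors vanish. On a bounded set of weights, it is therefore within $K\epsilon_t$ of $\nabla\mathcal L$ for some $K$, whenever $\epsilon_t\le1$.

Put $f=\mathcal L-\mathcal L(\mathbf W^\star)$. Shrink $r$ so that, on the ball $B_r$ about $\mathbf W^\star$, we have $f\ge0$, the Łojasiewicz inequality holds, and $\nabla f$ is $\rho$-Lipschitz. Take $\beta\le1/\rho$ so small that a step from $B_{r/2}$ stays in $B_r$. Write $f_t=f(\mathbf W_t)$ and $g_t=\|\nabla f(\mathbf W_t)\|$. For such a step, smoothness gives

$$f_{t+1}-f_t\le\tfrac\eta2\,(K^2\epsilon_t^2-g_t^2).$$

Let $\Psi_t=(f_t+\epsilon_t^{1/\alpha})^{1-\alpha}$, and note that $\epsilon_t\le(f_t+\epsilon_t^{1/\alpha})^\alpha\le g_t/\mu+\epsilon_t$. By concavity and $\epsilon_{t+1}\le\epsilon_t$,

$$\Psi_{t+1}-\Psi_t\le\frac{(1-\alpha)\eta}2\Big(K^2\epsilon_t-\frac{g_t^2}{g_t/\mu+\epsilon_t}\Big)\le\frac{(1-\alpha)\eta}2\big((K^2+\mu^2)\epsilon_t-\mu g_t\big).$$

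A step has length at most $\eta(g_t+K\epsilon_t)$. Hence, if $\mathbf W_{t_1},\dots,\mathbf W_{T-1}\in B_{r/2}$,

$$\|\mathbf W_T-\mathbf W_{t_1}\|\le K'\Big(\Psi_{t_1}+\eta\sum_{t<T}\epsilon_t\Big),$$

where $K'$ depends only on $K$, $\mu$ and $\alpha$. Require also that $K'\beta\le r/4$.

Choose $t_1$ so that the exact run stays in $B_{r/2}$ from then on, and so that its iterate $\mathbf W$ in epoch $t_1$ satisfies $\|\mathbf W-\mathbf W^\star\|+K'f(\mathbf W)^{1-\alpha}<r/8$. As $\epsilon_0\to0$, the stale iterates up to epoch $t_1$ tend to the exact ones. For small $\epsilon_0$ they are within $r$ of them, and $\|\mathbf W_{t_1}-\mathbf W^\star\|+K'\Psi_{t_1}\le r/4$. Induction now keeps the stale run in $B_{r/2}$ through epoch $T$. □

## 5 A RELU CASE STUDY

LAVERNA uses a bias and a purpose-built activation, and its exact limit is only a local minimizer. We now remove all three features, at the price of restricting $\eta$ and $\epsilon$. Here a ReLU unit dies, but a small positive value survives in the cache. We take $\sigma'(0)=0$.

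### 5.1 Setup

Take 100 paths $p_{-4},\dots,p_4$. The ends have features $(\sqrt6,0)$ and $(0,\sqrt6)$, and the other nodes have zero features. The center $p_0$ has label $+1$ in 99 paths and $-1$ in the last. Worker 2 owns $p_{-3}$ in the positive paths, and worker 1 owns the rest. The network has four layers and no biases, with

$$\mathbf W^{(0)}=\begin{pmatrix}a&-1\\-1&u\end{pmatrix},\qquad \mathbf W^{(1)}=\mathbf W^{(2)}=\begin{pmatrix}b&-1\\-1&u\end{pmatrix},\qquad \mathbf W^{(3)}=\begin{pmatrix}b\\v\end{pmatrix}.$$

Initially $(a,b,u,v)=(0.1,3,4,1)$. Every entry is trained independently.

### 5.2 Result

**Theorem 3.** *Let $\epsilon>0$ with $1/(10\epsilon)$ not an integer, and let $\eta$ be sufficiently small in terms of $\epsilon$. Under exact training, the loss tends to its global minimum and the accuracy is eventually 99%. Under the constant threshold $\epsilon$, the reported loss tends to $0$, the weights are bounded by a constant $C_\epsilon$ independent of $\eta$, and $\sup_TU(T)\le C_\epsilon/\eta$.*

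PROOF. As in Section 3.3, only shortest paths from the ends to the center matter. Only unit 1 can be active on the left arm, and only unit 2 on the right. The off-diagonal weights therefore have zero gradient, and the displayed form is preserved while $b,u>0$.

Let $h$ be the cached value of $a_+$. Put $c=u^3v/27$ and $\Gamma=b^3/27$. The positive nodes score $c+\Gamma h$, and the negative node scores $c+\Gamma a_+$. Define

$$R=0.99(1-c-\Gamma h)_+,\qquad Q=0.01(1+c+\Gamma a_+)_+,\qquad F=R-Q.$$

The increments of the weights are

$$\Delta a=\eta\Gamma F\,\mathbf 1_{a>0},\qquad \Delta b=\frac{\eta b^2(Rh-Qa_+)}{27},\qquad \Delta u=\frac{\eta Fu^2v}{27},\qquad \Delta v=\frac{\eta Fu^3}{27}.$$

**The unit dies.** Assume $\eta\le0.01$. Suppose that $0<a\le0.1$, $b\in[2.9,3]$, $u\in[3.9,4]$ and $v\in[0.7,1]$. Then $1.5\le c\le2.4$, so $R=0$ and $\eta/50\le-\Delta a\le\eta$. The other three weights decrease, with

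$$|\Delta b|\le|\Delta a|/29,\qquad|\Delta v|\le2.63\,|\Delta a|,\qquad|\Delta u|\le|\Delta v|/3.9.$$

The total decrease of $a$ is at most $0.11$. Hence $b$, $u$ and $v$ stay in their ranges through the first epoch $t_1$ with $a\le0$, and $t_1\le5/\eta+1$. After that, $a$ never changes. This holds for both runs.

**The cache keeps a positive value.** Write $0.1=j\epsilon+h_0$ with $j$ an integer and $0<h_0<\epsilon$, and assume $j\eta\le h_0/2$. Each broadcast after epoch 0 lowers $h$ by an amount in $(\epsilon,\epsilon+\eta]$. Fewer than $j$ such broadcasts leave $h>\epsilon$, which the rule excludes in epoch $t_1$. After $j$ of them, $h\in[h_0/2,h_0]$. Since $0\le a_+\le h<\epsilon$, the test never fires again. In the exact run, $h=0$ from epoch $t_1$ on.

**The remaining run is bounded.** From epoch $t_1$, both runs are gradient descent on the reported loss

$$f=0.495(1-c-\Gamma h)_+^2+0.005(1+c)_+^2.$$

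Here $h$ is constant, and $c$ and $\Gamma$ are viewed as products of the seven separate weights that can still move. In epoch $t_1$ we have $f\le0.06$ and $14\le u^2-v^2\le16$. We claim that

$$u>0,\qquad 9\le u^2-v^2\le16,\qquad-2\le c\le3,\qquad2.9\le b\le1+(162/h_0)^{1/3}$$

in all later epochs. These bounds imply $3\le u\le5$ and $|v|\le3$, so they define a compact set.

For small $\eta$, a step from this set changes each weight, and $c$, by less than 1. It also lowers $f$ by at least $\frac\eta2\|\nabla f\|^2$. While the claim holds, therefore,

$$f\le0.06,\qquad \sum_t\eta\|\nabla f\|^2\le0.12. \tag{9}$$

Each bound in the claim survives the next step:

- The weight $u$ stays positive, and $f\le0.06$ gives $c\le3$.
- If $c\le-1$, then $v<0$ and $F\ge0$, so $c$ does not decrease. Thus $c\ge-2$.
- Since $u\Delta u=v\Delta v$, the quantity $u^2-v^2$ changes by an amount in $[-(\Delta v)^2,0]$. By (9), its total decrease is at most $0.12\eta$.
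- The weight $b$ never decreases. It increases only if $h>0$ and $\Gamma h<3$, which implies $b^3<162/h_0$.

**Conclusion.** We have $\|\nabla f\|\ge|F|$ and $\|\nabla f\|\ge Rh/4$.

In the exact run, (9) gives $F\to0$, and hence $c\to0.98$. All 100 paths are identical apart from their labels, so any weights give them a common score. The best common score is $0.98$, so the loss tends to its global minimum.

In the stale run, (9) and $Q=R-F$ give $\sum_t\eta(R^2+Q^2)=O(h_0^{-2})$. Thus the reported loss tends to $0$, and only $O(1/(\eta h_0^2))$ epochs after $t_1$ have $c>-1/2$. In every other such epoch, all labeled nodes have score $c\le-1/2$ with no cache. Since $u^3/27\ge1$, the calculation in Lemma 4, applied to $\partial_v\mathcal L$, shows that the epoch is lost. □

## 6 RELATED WORK

**Historical Embeddings and Bounded Staleness.** Historical embeddings were introduced in VR-GCN [3] and developed in GNNAutoScale [4], Dorylus [5] and SANCUS [1]. PipeGCN [6] and DIGEST [7] give $O(T^{-2/3})$ rates for caches of bounded age. DIGEST also bounds the gradient error linearly in the embedding error, given Lipschitz constants for the layers. Guo et al. [8] obtain an $O(T^{-1/2})$ rate with $O(T^{3/4})$ communication rounds, assuming bounded parameters. These age-based guarantees are consistent with Proposition 2. Our results concern a cache that is close to the current embedding but may be arbitrarily old. We know of no earlier lower bound in which the stale run itself enlarges the constants of such analyses until the model fails.

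**Inexact Gradient Methods.** The closest negative example we know is due to Kong, Zhang and Yuan [9]. There, a persistent forward perturbation shifts the limit by the size of the perturbation, so the damage vanishes with it. Bolte et al. [10] show that, for Lipschitz, lower-bounded semialgebraic objectives with a bounded set of approximate critical points, small-step iterates end within a power of the error from the critical set. Without coercivity, their continuous-time analysis leaves open the alternative of escape to infinity. Our losses are not coercive. The errors are generated by the algorithm, the weights stay bounded for each fixed $\epsilon$, and the damage does not shrink with $\epsilon$.

**Training Dynamics.** The rapid growth of a product of weights is familiar from deep linear networks [13]. The near-conservation of $u^2-v^2$ is the balancedness property of [14]. The suppression of one feature's gradient by another is known as gradient starvation [15]. We apply these known effects to a feature that exists only in the cache.

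## 7 CONCLUSION

Keeping a cache close to the current embeddings does not ensure correct training. On one smooth network with an output bias, every constant variation-gap threshold eventually yields a wrong model while the reported loss tends to zero. A small threshold gives $\Theta(1/(\eta\epsilon))$ useful epochs there, and a nonincreasing schedule must be summable to avoid failure. A limit on the age of the cache prevents the collapse on this instance.

These are worst-case results for specified initial weights, and they do not dispute the measurements in [1]. We have not analyzed gradient clipping, weight decay, or implementations in which a worker also reads its own rows from the cache.
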